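\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{question}{Question}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathsf D}
\newcommand{\Lap}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Algorithmic Stability in Banach Spaces:\\ When the Logarithm Is Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen-Cung and Nguyen recently removed the factor $\log n$ from the generalization bound for uniformly stable statistics with values in a Hilbert space. We show that for other norms this factor is real. For every $\alpha<1$, there is a uniformly convex and uniformly smooth space of type~2 in which a $\gamma$-stable statistic bounded by $M$ has generalization gap at least $(\log n)^\alpha(\gamma+M/\sqrt n)$ on every sample. One power of $\log n$ suffices in every space of type~2, so the exponent is optimal. The logarithm-free bound also fails for an explicit 2-smooth norm, for which martingales concentrate as in Hilbert space. Both examples come from a transference theorem: logarithm-free generalization forces a decoupling inequality for martingales. In the other direction, we prove the full Hilbert space bound, with linear moment growth and the Frobenius norm of the sensitivity matrix, in every UMD Banach function space of type~2. This gives dimension-free gradient generalization bounds for mixed norms and for randomized algorithms.
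\end{abstract}

\tableofcontents

\section{Introduction}
Stability compares the training and test behavior of a learning rule without reference to the class containing its output. The quantity being compared is often a vector, such as a gradient, and the relevant norm need not be Euclidean. This paper asks how the geometry of that norm affects what stability can guarantee.

Let $S=(Z_1,\dots,Z_n)\sim\mathrm P^n$ with $n\ge2$, let $Z\sim\mathrm P$ be independent of $S$, and let $X$ be a Banach space. The generalization gap of a statistic $F:\mathcal Z^n\times\mathcal Z\to X$ is
\[
\Delta(S)=\E_ZF(S,Z)-\frac1n\sum_{i=1}^nF(S,Z_i).
\]
We call $F$ \emph{$\gamma$-stable with envelope $M$} if $\|F(s,z)\|\le M$ and $\|F(s,z)-F(\tilde s,z)\|\le\gamma$ for all $z$ and all samples $s,\tilde s$ that differ in one observation. A \emph{randomized statistic} in $X$, with seed $\xi\sim\mathrm Q$, is a statistic with values in $L_2(\mathrm Q;X)$. Its stability is thus measured in mean square over a common seed, as in \citet{nn2026b}.

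All maps are assumed strongly measurable. We write $a\lesssim b$ for $a\le Cb$ with a universal constant $C$, and use a subscript when the constant depends on a parameter.

\subsection{The logarithm in stability bounds}
For scalar losses, the bound of \citet{be2002} has a stability term of order $\gamma\sqrt n$. \citet{fv2019} replaced $\sqrt n$ by logarithmic factors, and \citet{bkz2020} proved that, with probability at least $1-\delta$,
\begin{equation}\label{eq:bkz}
\|\Delta(S)\|\lesssim\gamma\log n\log(1/\delta)+M\sqrt{\frac{\log(1/\delta)}n}.
\end{equation}
Here and below, $\delta\le1/e$. \citet{fl2024} extended \eqref{eq:bkz} to Hilbert spaces. The factor $\log n$ counts the scales in a dyadic decomposition of the sample. It was removed for scalars by \citet{nn2026a}, and for Hilbert spaces by \citet{nn2026b}. The resulting bound is optimal \citep{dew2026,nn2026b}.

\subsection{Gradients in non-Euclidean norms}
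When parameters are measured in a given norm, gradients are measured in its dual. Group penalties, for example, lead to mixed norms such as $\ell_q(\ell_2)$. For a statistic that does not depend on the sample, the role of the norm is classical. The rate $M/\sqrt n$ holds exactly in spaces of type~2 \citep[Chapter~9]{lt1991}. Likewise, the martingale inequalities of Hilbert space hold in every 2-smooth space \citep{pinelis1994}. It is natural to expect the same of stable statistics.

\begin{question}\label{q:type}
Does $\E\|\Delta(S)\|\lesssim_X\gamma+M/\sqrt n$ hold in every space of type~2, or at least in every 2-smooth space?
\end{question}

We show that it does not. To measure the failure, let $\Lambda_n(X)$ be the least constant such that
\begin{equation}\label{eq:Lambda}
\E_S\|\Delta(S)\|_{L_2(\mathrm Q;X)}\le\Lambda_n(X)\Big(\gamma+\frac M{\sqrt n}\Big)
\end{equation}
for every distribution and every $\gamma$-stable randomized statistic in $X$ with envelope $M$.

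\subsection{The underlying concentration problem}
By the reduction of \citet{bkz2020}, the main term in $n\Delta(S)$ is a sum of independent vectors plus a dependent sum $\sum_ih_i(S)$. Writing $S_{-i}$ for the sample without $Z_i$, the dependent terms satisfy
\begin{equation}\label{eq:center}
\E[h_i(S)\mid Z_i]=0,\qquad \E[h_i(S)\mid S_{-i}]=0.
\end{equation}
Suppose that changing coordinate $j\ne i$ moves $h_i$ by at most $\gamma_{ij}$, and put $\|\Omega\|_F^2=\sum_{i\ne j}\gamma_{ij}^2$. In Hilbert space, \citet[Theorem~1]{nn2026b} bound the $L_p$ norm of the dependent sum by $15p\|\Omega\|_F$. Their proof relies on orthogonality of the Hoeffding decomposition, which is unavailable for other norms.

\begin{question}\label{q:geometry}
What property of the norm can replace orthogonality in the bound $\|\sum_ih_i(S)\|_{L_p(X)}\lesssim_Xp\|\Omega\|_F$?
\end{question}

\section{Our contribution}

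\subsection{Main theorems}
Our answer to Question~\ref{q:geometry} is unconditionality of martingale differences (UMD). It is sufficient in function spaces, and one half of it is necessary in all spaces. The geometric terms are defined in Section~\ref{sec:prelim}, and $T_2=T_2(X)$ denotes the type~2 constant.

\begin{theorem}\label{thm:upper}
Let $X$ have type~2. There are constants $K_n(X)$ with the following property. If $Z_1,\dots,Z_n$ are independent and the integrable $X$-valued functions $h_i$ satisfy \eqref{eq:center} with sensitivities $\gamma_{ij}$, then
\[
\Big\|\sum_{i=1}^nh_i(S)\Big\|_{L_p(X)}\lesssim K_n(X)\,p\,\|\Omega\|_F\qquad\text{for every }p\ge2.
\]
Moreover, $\Lambda_n(X)\lesssim K_n(X)$, and the following hold.
\begin{enumerate}
\item[(a)] If $X$ is a UMD Banach function space, then $\sup_nK_n(X)<\infty$.
\item[(b)] If $X$ is 2-smooth, then $K_n(X)\lesssim_X\sqrt{\log n}$.
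\item[(c)] In every case, $K_n(X)\lesssim T_2^2\log n$.
\end{enumerate}
\end{theorem}

Part (a) is the main upper bound. Part (c) is the Banach space form of \eqref{eq:bkz}, and serves as the benchmark for the lower bounds.

\begin{theorem}\label{thm:nec}
Let $X$ be any Banach space with $\Lambda=\sup_n\Lambda_n(X)<\infty$. Then $X$ has type~2, and every finite dyadic martingale difference sequence $(d_k)$ in $X$ satisfies
\begin{equation}\label{eq:dec}
\Big\|\sum_kd_k\Big\|_{L_2(X)}\le(10\Lambda+1)\Big\|\sum_k\eps_kd_k\Big\|_{L_2(X)},
\end{equation}
where the $\eps_k$ are independent random signs. In particular, $X$ has an equivalent 2-smooth norm.
\end{theorem}

Inequality \eqref{eq:dec} is the dyadic decoupling property of \citet{garling1990}, also called dyadic UMD$^-$. Together with its reverse, it is equivalent to UMD. The proof of Theorem~\ref{thm:nec} is quantitative and answers Question~\ref{q:type}.

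\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For every $\alpha<1$, there is a uniformly convex and uniformly smooth space $X$ of type~2 such that $\Lambda_n(X)\ge(\log n)^\alpha$ for all large $n$.
\item[(b)] Let $X_0=\mathbb R$ and $X_{j+1}=\ell_4^2(\ell_2^2(X_j))$. The $\ell_2$-sum $X$ of these spaces is a 2-smooth Banach function space, and $\Lambda_n(X)\gtrsim\sqrt{\log\log n}$ for all large $n$.
\end{enumerate}
In both cases the statistic giving the lower bound is symmetric in the observations, and its gap is large for every sample.
\end{theorem}

The space $L_2(\mathrm Q;X)$ inherits the stated geometric properties of $X$, so the counterexamples apply to deterministic statistics as well. Consequently, no argument that uses only type~2 can lower the exponent of $\log n$ in \eqref{eq:bkz}. No argument that uses only 2-smoothness can remove the dependence on $n$.

These results are not an exact characterization. We prove sufficiency of UMD only for function spaces, and we do not know whether \eqref{eq:dec} and type~2 suffice. The table shows the worst-case growth obtained in each class.

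\begin{center}
\begin{tabular}{lcc}
\hline
Class of spaces & Lower bound on $\Lambda_n$ & Upper bound on $\Lambda_n$\\
\hline
Hilbert \citep{nn2026b} & $1$ & $1$\\
UMD function spaces of type 2 & $1$ & $1$\\
2-smooth & $\sqrt{\log\log n}$ & $\sqrt{\log n}$\\
Type 2 & $(\log n)^\alpha$, any $\alpha<1$ & $\log n$\\
\hline
\end{tabular}
\end{center}

\subsection{Statistical consequences}
\paragraph{Generalization without the logarithm.}
In a UMD function space of type~2, Corollary~\ref{cor:gen} gives a stability term of order $\gamma\log(1/\delta)$ and a sampling term governed by the population variance. It covers randomized algorithms and unequal sensitivities. Examples include $L_q$ and the mixed norms $L_{q_1}(L_{q_2}(\cdots L_{q_k}))$ with exponents in $[2,\infty)$.

\paragraph{Depth of a mixed norm.}
For these mixed norms, the constants do not depend on any dimension. They must depend on the depth $k$, even when all exponents lie in $\{2,4\}$: Section~\ref{sec:nested} gives a lower bound of order $\sqrt k$. Independent sums and martingales show no such dependence.

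\subsection{Proof outline and organization}
\paragraph{Step 1: A square function estimate on the cube.}
Symmetrization reduces Theorem~\ref{thm:upper} to a second-order Riesz transform on $\{-1,1\}^n$. In Gaussian space, \citet{pisier1988} bounded such transforms in every UMD space by using rotations. On the cube, the scalar estimates of \citet{lp1998} use noncommutative rotations. We use a resampling formula in the spirit of \citet{ihv2020}. It produces sparse random sums, whose high moments are too large. Lemma~\ref{lem:scalar} repairs this by truncating along the edges of the cube, after which a lattice maximal inequality controls all scales at once.

\paragraph{Step 2: From the second moment to every moment.}
We follow the balayage argument of \citet{nn2026b}; see \citet{cclz2026} for the Gaussian case. Their variational problem needs an inner product. We replace it by a vector-valued version of the divisible sandpile of \citet{lp2009}.

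\paragraph{Step 3: From a martingale to a stable statistic.}
We attach random signs to each point of $\mathcal Z$ and evaluate a periodic vector field at their sum over the sample. The gap is close to the divergence of the field, while stability sees its Jacobian only through random signs. With rapidly increasing frequencies, as in the transference of \citet{bourgain1983}, these two quantities become $\sum_kd_k$ and $\sum_k\eps_kd_k$. A sample of size $n$ accommodates about $\log n/\log\log n$ rounds of the martingale.

\paragraph{Step 4: Many increments in each round.}
Independent increments can share a frequency. Using many rare jumps in each round, we make the martingale gain a constant per round while its randomized version stays small. This yields an exponent close to one.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:upper} proves the upper bounds, Section~\ref{sec:lower} proves Theorems~\ref{thm:nec} and~\ref{thm:lower}, and Section~\ref{sec:app} treats learning algorithms. The reduction from generalization to concentration is in Appendix~\ref{app}.

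\section{Preliminaries}\label{sec:prelim}

\subsection{Geometry of Banach spaces}
We write $\|\cdot\|_p$ for the $L_p$ norm of a random vector. The space $X$ has \emph{type~2} if $\|\sum_k\eps_kx_k\|_2\le T_2(\sum_k\|x_k\|^2)^{1/2}$ for all finite sequences. It is \emph{2-smooth} if $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+C_X\|y\|^2$. It is \emph{UMD} if $\|\sum_k\pm d_k\|_2\le C_X\|\sum_kd_k\|_2$ for all martingale differences and all choices of signs.

A \emph{Banach function space} is a Banach space of measurable functions on a $\sigma$-finite measure space $T$, such that $|x|\le|y|$ and $y\in X$ imply $x\in X$ and $\|x\|\le\|y\|$. The space $X(\ell_2)$ has norm $\|(\sum_k|x_k|^2)^{1/2}\|$. We use the following published facts.

\begin{enumerate}
\item[(F1)] If $Y$ is a UMD function space, so are $Y^*$ and $Y(\ell_2)$. Duality is given by integration over $T$, and $\|\sum_k\eps_ky_k\|_2$ is comparable to $\|(\sum_k|y_k|^2)^{1/2}\|$ \citep{rdf1986,lt1979}.
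\item[(F2)] If $Y$ is a UMD function space, the dyadic maximal operator, taken pointwise on $T$, is bounded on $L_p(Y)$ for $1<p<\infty$. Moreover, for some $r\in(1,2)$, the space $Y^r=\{y:|y|^{1/r}\in Y\}$ is a UMD function space under a norm equivalent to $\||y|^{1/r}\|^r$ \citep[Theorems~3 and~4]{rdf1986}. The first assertion goes back to Bourgain.
\item[(F3)] A space has an equivalent 2-smooth norm if and only if $\|\sum_kd_k\|_2^2\lesssim_X\sum_k\|d_k\|_2^2$ for dyadic martingales. In that case, $\sum_k\|d_k\|_2^2\lesssim_X\|\sum_kd_k\|_2^2$ for all martingales in $X^*$ \citep{pisier1975}.
\end{enumerate}

\subsection{The discrete cube}
Let $x$ be uniform on $\{-1,1\}^n$. Write $\mathsf E_i$ for the average over $x_i$, and set $\D_i=\mathrm{Id}-\mathsf E_i$, $\Lap=\sum_i\D_i$ and $P_t=e^{-t\Lap}$. A Walsh function of degree $k$ is an eigenfunction of $\Lap$ with eigenvalue $k$. We let $\Lap^{-1}$ vanish on constants. The operator $\D_i$ takes the part of a function that is odd in $x_i$, and it is a contraction on every $L_p(X)$.

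Let $\tau_1,\dots,\tau_n$ be independent standard exponential variables, and put $\mathsf E^\tau_t=\prod_{i:\tau_i\le t}\mathsf E_i$. Then
\begin{equation}\label{eq:clock}
P_t=\E_\tau\mathsf E^\tau_t .
\end{equation}
For fixed $\tau$, the $\mathsf E_t^\tau$ are the conditional expectations of a dyadic filtration, run backwards. For $s\in[1,2]$ and $k\in\mathbb Z$, put $t_k=2^ks$ and $Q_k=P_{t_k}-P_{t_{k+1}}$. Since $\int_0^\infty e^{-t}(e^{-t}-e^{-2t})^2\,dt=1/30$, testing on Walsh functions gives
\begin{equation}\label{eq:repro}
\Lap^{-1}=30\int_1^2\sum_{k\in\mathbb Z}t_kP_{t_k}Q_k^2\,\frac{ds}s .
\end{equation}
The series converges absolutely, so it suffices to estimate its finite partial sums.

\begin{lemma}\label{lem:semi}
Let $Y$ be a UMD function space, and let $r$ be as in (F2). Uniformly in $n$ and $s$, every $g:\{-1,1\}^n\to Y$ satisfies
\[
\Big\|\Big(\sum_k|Q_kg|^2\Big)^{1/2}\Big\|_2\lesssim_Y\|g\|_2,\qquad
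\Big\|\sup_{t>0}(P_t|g|^r)^{1/r}\Big\|_2\lesssim_Y\|g\|_2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:clock}, $\sum_k\pm Q_kg$ is an average of martingale transforms of $g$. The UMD property and (F1) give the first bound. For the second, \eqref{eq:clock} gives $\sup_tP_t|g|^r\le\E_\tau\sup_t\mathsf E_t^\tau|g|^r$. Apply the triangle inequality and the maximal inequality in $L_{2/r}(Y^r)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{Smoothing a sum of odd functions}
Fix $t>0$ and put $\theta=1-e^{-t}$. Let $B\subseteq[n]$ contain each index independently with probability $\theta$. Obtain $y$ from $x$ by resampling the coordinates in $B$. The pair $(x,y)$ is exchangeable, and $\E[a(y)\mid x]=P_ta(x)$. Also, $B$ is independent of $y$, and given $(y,B)$ the signs $(x_i)_{i\in B}$ are independent and uniform.

A function $h_i$ that is odd in $x_i$ has the form $h_i=x_if_i$, where $f_i$ does not depend on $x_i$. For such $h_i$ and any function $a$,
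\begin{equation}\label{eq:resample}
P_th_i=e^{-t}x_iP_tf_i,\qquad P_t\mathsf E_ia(x)=\theta^{-1}\E[\one_{\{i\in B\}}a(y)\mid x].
\end{equation}

\begin{lemma}\label{lem:type}
If $X$ has type~2 and each $h_i:\{-1,1\}^n\to X$ is odd in $x_i$, then
\[
\Big\|P_t\sum_ih_i\Big\|_2\le\frac{T_2\,e^{-t}}{\sqrt{1-e^{-t}}}\Big(\sum_i\|h_i\|_2^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:resample}, $P_t\sum_ih_i=e^{-t}\theta^{-1}\E[\sum_{i\in B}x_if_i(y)\mid x]$. Use Jensen's inequality, and then type~2 conditionally on $(y,B)$.
\end{proof}

Integrating this bound in the identity $f-\E f=\int_0^\infty P_t\sum_j\D_jf\,dt$ recovers the Poincar\'e inequality of \citet{ihv2020}, in the form
\begin{equation}\label{eq:poincare}
\|f-\E f\|_2\le2T_2\Big(\sum_j\|\D_jf\|_2^2\Big)^{1/2}.
\end{equation}
Lemma~\ref{lem:type} treats one scale. To treat all scales together, we need the following local estimate with $r$ close to~1.

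\begin{lemma}\label{lem:scalar}
Let $g,h_1,\dots,h_n$ be real functions on the cube, with $h_i$ odd in $x_i$. For $1<r\le2$ and $t>0$,
\[
\sqrt t\,\Big|\E\Big[g\,P_t\sum_ih_i\Big]\Big|\lesssim_r\E\Big[\Big(\sum_ih_i^2\Big)^{1/2}(P_t|g|^r)^{1/r}\Big].
\]
\end{lemma}
\begin{proof}
Write $h_i=x_if_i$ and $G=(\sum_if_i^2)^{1/2}$. Call $i$ \emph{small at $y$} if $|f_i(y)|\le\sqrt\theta\,G(y)$. Consider the edge through $y$ in direction $i$, and let $\nu_i(y)\in\{0,1,2\}$ be the number of its endpoints at which $i$ is small. Define
\[
a_i(y)=\begin{cases}2f_i(y)/\nu_i(y)&\text{if $i$ is small at $y$},\\0&\text{otherwise},\end{cases}
\qquad b_i(y)=f_i(y)\one_{\{\nu_i(y)=0\}}.
\]
Both $f_i$ and $\nu_i$ are constant along this edge, so $f_i=\mathsf E_ia_i+b_i$. Pointwise,
\begin{equation}\label{eq:trunc}
|a_i|\le2\sqrt\theta\,G,\qquad\sum_ia_i^2\le4G^2,\qquad\sqrt\theta\sum_i|b_i|\le G.
\end{equation}
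The last bound holds because $b_i\ne0$ implies $\sqrt\theta\,|b_i|\le f_i^2/G$. By \eqref{eq:resample},
\[
\sqrt\theta\,e^tP_t\sum_ih_i(x)=\E[\zeta\mid x],\qquad
\zeta=\frac1{\sqrt\theta}\sum_{i\in B}x_ia_i(y)+\sqrt\theta\sum_ix_ib_i(y).
\]
Condition on $y$. By \eqref{eq:trunc}, the first part of $\zeta$ is a sum of independent centered variables, each bounded by $2G(y)$, with total variance at most $4G(y)^2$. The second part is at most $G(y)$ in absolute value. With $r'=r/(r-1)$, Bernstein's inequality gives $\E[|\zeta|^{r'}\mid y]^{1/r'}\lesssim_rG(y)$. The conditional H\"older inequality therefore yields
\[
|\E[g(x)\zeta]|\lesssim_r\E\big[G(y)\,(P_t|g|^r(y))^{1/r}\big].
\]
Since $\sqrt t\le\sqrt\theta\,e^t$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:lattice}
Let $X$ be a UMD function space. For $\kappa$ in a finite set, let $t_\kappa>0$, and let $h_{\kappa,i}:\{-1,1\}^n\to X$ be odd in $x_i$. Then
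\[
\Big\|\Big(\sum_\kappa\Big|\sqrt{t_\kappa}\,P_{t_\kappa}\sum_ih_{\kappa,i}\Big|^2\Big)^{1/2}\Big\|_2\lesssim_X\Big\|\Big(\sum_{\kappa,i}|h_{\kappa,i}|^2\Big)^{1/2}\Big\|_2 .
\]
\end{lemma}
\begin{proof}
Test against a function $(g_\kappa)$ of norm one in $L_2(X^*(\ell_2))$. Take $r$ from (F2) for $Y=X^*(\ell_2)$. Apply Lemma~\ref{lem:scalar} for each $\kappa$ and at each point of $T$, and then use Cauchy--Schwarz in $\kappa$. The pairing is at most a constant times
\[
\Big\|\Big(\sum_{\kappa,i}|h_{\kappa,i}|^2\Big)^{1/2}\Big\|_{L_2(X)}\Big\|\Big(\sum_\kappa(P_{t_\kappa}|g_\kappa|^r)^{2/r}\Big)^{1/2}\Big\|_{L_2(X^*)}.
\]
The last factor is bounded by the maximal inequality of Lemma~\ref{lem:semi} in $Y$.
\end{proof}

\subsection{The second moment}
Let $\rho_n(X)$ be the least constant such that
\begin{equation}\label{eq:rho}
\Big\|\Lap^{-1}\sum_{i\ne j}h_{ij}\Big\|_2\le\rho_n(X)\Big(\sum_{i\ne j}\|h_{ij}\|_2^2\Big)^{1/2}
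\end{equation}
whenever each $h_{ij}:\{-1,1\}^n\to X$ is odd in both $x_i$ and $x_j$. We will prove Theorem~\ref{thm:upper} with
\[
K_n(X)=\rho_n(X)+T_2(X)^2.
\]

\begin{proposition}\label{prop:rho}
If $X$ has type~2, then $K_n(X)$ satisfies (a), (b) and (c) of Theorem~\ref{thm:upper}.
\end{proposition}
\begin{proof}
Normalize so that $\sum_{i\ne j}\|h_{ij}\|_2^2=1$. We use the factorization
\begin{equation}\label{eq:twice}
P_t\sum_{i\ne j}h_{ij}=P_{t/2}\sum_i\Big(P_{t/2}\sum_{j\ne i}h_{ij}\Big),
\end{equation}
in which the $i$th bracket is odd in $x_i$.

(c) Applying Lemma~\ref{lem:type} twice, or else the triangle inequality, gives
\[
\Big\|P_t\sum_{i\ne j}h_{ij}\Big\|_2\le\omega(t):=\min\Big\{n,\frac{T_2^2e^{-t}}{1-e^{-t/2}}\Big\}.
\]
Hence $\rho_n(X)\le\int_0^\infty\omega(t)\,dt\lesssim T_2^2\log n$.

For the other parts, take $g$ of norm one in $L_2(X^*)$. By \eqref{eq:repro}, it suffices to bound, uniformly in $s$,
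\begin{equation}\label{eq:pair}
\sum_k\E\langle A_k,Q_kg\rangle,\qquad A_k=t_kP_{t_k}\sum_{i\ne j}Q_kh_{ij}.
\end{equation}

(b) We have $\sum_k\|A_k\|_2^2\le4\sum_kt_k^2\omega(t_k)^2\lesssim_X\log n$. By (F3) and \eqref{eq:clock}, $\sum_k\|Q_kg\|_2^2\lesssim_X1$. Now apply Cauchy--Schwarz.

(a) Use \eqref{eq:twice} and apply Lemma~\ref{lem:lattice} twice, first with $\kappa=k$ and then with $\kappa=(k,i)$. Then apply Lemma~\ref{lem:semi} in $X(\ell_2)$. This gives
\[
\Big\|\Big(\sum_k|A_k|^2\Big)^{1/2}\Big\|_2\lesssim_X\Big\|\Big(\sum_k\sum_{i\ne j}|Q_kh_{ij}|^2\Big)^{1/2}\Big\|_2\lesssim_X\Big\|\Big(\sum_{i\ne j}|h_{ij}|^2\Big)^{1/2}\Big\|_2\lesssim_X1.
\]
Only the last step, which follows from (F1), uses type~2. Finally, apply Cauchy--Schwarz in \eqref{eq:pair} pointwise on $T$, and use Lemma~\ref{lem:semi} in $X^*$.
\end{proof}

\subsection{Higher moments and arbitrary product spaces}

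\begin{lemma}\label{lem:sand}
Let $g$ map the cube into a Banach space, with $\|g\|_1\le1$, and let $t>1$. Then $g=\psi+\Lap u$, where $\|\psi\|_1\le1$, $\|\psi\|_\infty\le t$ and $\PP\{u\ne0\}\le1/t$.
\end{lemma}
\begin{proof}
Start with the vector $\psi(x)=g(x)$ and the mass $m(x)=\|g(x)\|$ at each vertex. In each round, every vertex with $m(x)>t$ \emph{topples}: it sends the fraction $1-t/m(x)$ of its mass and of its vector, in equal parts, to its $n$ neighbors. This preserves $\E m$ and the inequality $\|\psi(x)\|\le m(x)$.

Let $u(x)$ and $u_0(x)$ be $2/n$ times the total vector and the total mass sent from $x$ so far. Then
\[
g-\psi=\Lap u,\qquad\|g(\cdot)\|-m=\Lap u_0 .
\]
A vertex that has toppled retains mass at least $t$ from then on. Such vertices therefore have total probability at most $1/t<1$, and $u,u_0$ vanish elsewhere. In particular, $u_0$ has a zero and $\|\Lap u_0\|_1\le2$. The kernel of $\Lap$ consists of the constants, so $u_0$ stays bounded over the rounds.

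Thus the total mass sent is finite. It follows that $u$, $\psi$ and $m$ converge, and that $m\le t$ in the limit.
\end{proof}

\begin{lemma}\label{lem:cube}
Let $X$ be any Banach space. Suppose that $h_i:\{-1,1\}^n\to X$ satisfy \eqref{eq:center}, and that $\|\D_jh_i\|_\infty\le\gamma_{ij}$ for $j\ne i$. Then $\|\sum_ih_i\|_p\lesssim\rho_n(X)\,p\,\|\Omega\|_F$ for $p\ge2$.
\end{lemma}
\begin{proof}
Put $H=\sum_ih_i$ and $\rho=\rho_n(X)$. The Walsh expansion of $h_i$ involves only sets that contain $i$ and have at least two elements. Also, $\sum_{j\ne i}\D_jh_i=(\Lap-1)h_i$. Hence
\[
H=\Lap^{-1}\sum_{i\ne j}h_{ij},\qquad h_{ij}=\D_jh_i+\int_0^\infty e^tP_t\D_jh_i\,dt .
\]
The function $\D_jh_i$ is odd in two coordinates, so $\|P_t\D_jh_i\|_\infty\le e^{-2t}\gamma_{ij}$. Thus $\|h_{ij}\|_\infty\le2\gamma_{ij}$. For $g$ with values in $X^*$, we obtain
\begin{equation}\label{eq:N}
\E\langle H,g\rangle\le2\|\Omega\|_F\,\mathsf N(g),\qquad\mathsf N(g)=\Big(\sum_{i\ne j}\|\D_i\D_j\Lap^{-1}g\|_1^2\Big)^{1/2}.
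\end{equation}
Since $\D_i\D_j$ is a contraction, the dual form of \eqref{eq:rho} is
\begin{equation}\label{eq:dual}
\sum_{i\ne j}\|\D_i\D_j\Lap^{-1}g\|_2^2\le\rho^2\|g\|_2^2 .
\end{equation}

We claim that $\mathsf N(g)\le6k\rho$ whenever $\|g\|_1\le1$ and $\|g\|_\infty\le2^k$ for an integer $k\ge1$. For $k=1$, this follows from \eqref{eq:dual}. For $k\ge2$, apply Lemma~\ref{lem:sand} with $t=2^{k-1}$. The function $\D_i\D_j\Lap^{-1}(g-\psi)=\D_i\D_ju$ is supported on a set of probability at most $4/t$. Moreover, $\|g-\psi\|_2\le2^{1+k/2}$. By Cauchy--Schwarz and \eqref{eq:dual},
\[
\mathsf N(g-\psi)\le(4/t)^{1/2}\,2^{1+k/2}\rho\le6\rho .
\]
The induction hypothesis applies to $\psi$, which proves the claim.

Now let $A=\{\|H\|>v\}$ have positive probability. Take $g=\one_A\varphi/\PP(A)$, where $\varphi(x)$ is a unit functional norming $H(x)$. By \eqref{eq:N} and the claim,
\[
v\le12\rho\|\Omega\|_F\big(1+\log_2(1/\PP(A))\big).
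\]
This is an exponential tail bound, and integrating it gives the moments.
\end{proof}

\begin{proof}[\textnormal{\bfseries Proof of Theorem~\ref{thm:upper}}]
Take independent copies $S^+,S^-$ of $S$ and an independent uniform point $x$ of the cube. Let $S^x$ take its $i$th coordinate from $S^+$ or $S^-$ according to $x_i$. Then $S^x$ and $S^{-x}$ are again independent copies of $S$.

We first bound a single term. Put $\Gamma_i^2=\sum_{j\ne i}\gamma_{ij}^2$. Fix the $i$th observation and regard $h_i$ as a centered function $f$ of the others. Jensen's inequality, followed by \eqref{eq:poincare} conditionally on $S^\pm$, gives
\[
\|f(S)\|_2\le\|f(S^x)-f(S^{-x})\|_2\le2T_2\Gamma_i .
\]
The bounded differences inequality for $\|f\|$ then yields
\begin{equation}\label{eq:single}
\|h_i(S)\|_p\lesssim T_2\sqrt p\,\Gamma_i .
\end{equation}

Next, put $\tilde h_i(x)=h_i(S^x)$. The second condition in \eqref{eq:center} gives $\E[2\D_i\tilde h_i(x)\mid S^x]=h_i(S^x)$. Therefore
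\[
\Big\|\sum_ih_i(S)\Big\|_p\le2\Big\|\sum_i\D_i\tilde h_i\Big\|_p .
\]
Write $\D_i\tilde h_i=k_i+x_ic_i$ with $c_i=\E_x[x_i\tilde h_i]$. Given $S^\pm$, the functions $k_i$ satisfy the hypotheses of Lemma~\ref{lem:cube}. Their sum contributes at most $C\rho_n(X)p\|\Omega\|_F$. For the remaining sum, the Kahane--Khintchine inequality, type~2 and \eqref{eq:single} give
\[
\Big\|\sum_ix_ic_i\Big\|_p\lesssim T_2\sqrt p\,\Big(\sum_i\|c_i\|_p^2\Big)^{1/2}\lesssim T_2^2\,p\,\|\Omega\|_F .
\]
This proves the moment bound, and Proposition~\ref{prop:rho} gives (a)--(c). The bound $\Lambda_n(X)\lesssim K_n(X)$ is deduced from the moment bound in Appendix~\ref{app}.
\end{proof}

\section{Sharpness and necessary conditions}\label{sec:lower}

\subsection{From martingales to stable statistics}
We use martingales with $N$ rounds and $r$ increments in each round. Put $m=Nr$, and index the increments by $a=(k,l)\in[N]\times[r]$. Let $\beta_a$ be independent Bernoulli variables with a common mean $\pi\in[1/(2m),1/2]$. Let $v_a$ be an $X$-valued function of the Bernoulli variables from rounds before $k$, and set
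\[
d_a=(\pi-\beta_a)v_a .
\]
The case $r=1$, $\pi=1/2$ gives all dyadic martingales. When the $d_a$ do not all vanish, define
\[
\varkappa=\Big\|\sum_ad_a\Big\|_2\Big/\Big\|\sum_a\eps_ad_a\Big\|_2 .
\]

\begin{proposition}\label{prop:transfer}
Let $n\ge(2m)^{20N}$, and let $\mathrm P$ be uniform on $\mathcal Z=[2n]$. There is a symmetric randomized statistic in $X$, with $\gamma=4$ and $M=\sqrt n$, such that
\[
\|\Delta(s)\|_{L_2(\mathrm Q;X)}\ge\frac{\varkappa-1}2\qquad\text{for every sample }s.
\]
In particular, $\Lambda_n(X)\ge(\varkappa-1)/10$.
\end{proposition}
\begin{proof}
Normalize so that $\|\sum_a\eps_ad_a\|_2=1$. Then $\|d_a\|_2\le1$, and hence $\|v_a\|_2\le2\sqrt m$.

\paragraph{A periodic field.}
Let $t$ be uniform on $\mathbb T^m=(\mathbb R/\mathbb Z)^m$, and realize $\beta_a$ as $\one_{[0,\pi)}(t_a)$. Shifting $t_a$ by $h_a$ changes $\beta_a$ with probability at most $2|h_a|$. Fixing the value of $\beta_a$ increases an $L_2$ norm by a factor of at most $\sqrt{2m}$. Shifting one coordinate at a time, we find that every function $f$ of $(\beta_a)$ satisfies
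\begin{equation}\label{eq:mod}
\|f(\cdot+h)-f\|_2\le4\sqrt m\,\|f\|_2\sum_a|h_a|^{1/2}.
\end{equation}

Set $\eta=(2m)^{-5}$ and $R=(2m)^8$. For $a$ in round $k$, set $\lambda_a=R^{N+1-k}$. Let $\mathsf G$ be convolution on $\mathbb T^m$ with $N(0,\eta^2\mathrm{Id})$. Let $\Xi$ be the periodic primitive of $\pi-\one_{[0,\pi)}$ that vanishes at zero, so $|\Xi|\le1$. Define the smooth functions
\[
u_a=\lambda_a\,\mathsf G[\Xi(t_a)v_a].
\]
Then $\partial_au_a=\lambda_a\mathsf Gd_a$. For $b\ne a$, the derivative $\partial_bu_a$ vanishes unless $b$ lies in an earlier round than $a$. In that case $\lambda_a/\lambda_b\le1/R$. Since $\partial_b\mathsf G$ has norm at most $1/\eta$,
\begin{equation}\label{eq:off}
\lambda_b^{-1}\|\partial_bu_a\|_2\le\frac{2\sqrt m}{\eta R}\le\frac1{m^2}\qquad(b\ne a).
\end{equation}

\paragraph{Three estimates.}
For $\eps\in\{-1,1\}^m$, put $\hat\eps=(\eps_a/\lambda_a)_a$ and $U(\eps,t)=\sum_a\eps_au_a(t)$. Let $\eps,\eps',t$ be independent and uniform. First,
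\begin{equation}\label{eq:env}
\|U(\eps,t)\|_2\le2m^{3/2}R^N\le(2m)^{10N}\le\sqrt n .
\end{equation}

Second, integrate along the segment from $t$ to $t+\hat\eps'$ and use translation invariance. This gives
\begin{equation}\label{eq:stab}
\|U(\eps,t+\hat\eps')-U(\eps,t)\|_2\le\Big\|\sum_{a,b}\eps_a\eps'_b\lambda_b^{-1}\partial_bu_a\Big\|_2\le\Big\|\sum_a\eps_a\eps'_a\mathsf Gd_a\Big\|_2+1\le2 .
\end{equation}
The middle step uses \eqref{eq:off}, and the last uses that $\mathsf G$ is a contraction.

Third, let $\bar U(t)=\E_\eps U(\eps,t-\hat\eps)$. In the $a$th term, the average over $\eps_a$ is a central difference of $u_a$ in direction $a$. Since $\partial_au_a=\lambda_a\mathsf Gd_a$, we get
\[
\bar U(t)=-\sum_a\E\,d_a(t-h^{(a)}).
\]
Here $h^{(a)}$ is obtained from $\hat\eps$ by making coordinate $a$ uniform on $[-1/\lambda_a,1/\lambda_a]$ and then adding an independent $N(0,\eta^2\mathrm{Id})$ vector. Each coordinate of $h^{(a)}$ has mean absolute value at most $2\eta$. By \eqref{eq:mod}, $\|\bar U+\sum_ad_a\|_2\le4m^{5/2}\sqrt{2\eta}=1$. Hence
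\begin{equation}\label{eq:mean}
\|\bar U\|_2\ge\varkappa-1 .
\end{equation}

\paragraph{The statistic.}
The seed $\xi$ consists of a uniform point $\phi\in\mathbb T^m$ and uniform sign vectors $\eps^z$ for $z\in\mathcal Z$, all independent. Let $\mathcal O_s$ be the set of values occurring in the sample $s$. Define
\[
F(s,z)(\xi)=U\Big(\eps^z,\ \phi+\sum_{z'\in\mathcal O_s\setminus\{z\}}\hat\eps^{z'}\Big).
\]
Because of $\phi$, the second argument is uniform and independent of all the signs. Thus \eqref{eq:env} gives the envelope. Replacing an observation removes at most one element from $\mathcal O_s\setminus\{z\}$ and adds at most one. Two applications of \eqref{eq:stab} give $\gamma=4$.

Fix $s$ and put $W=\phi+\sum_{z\in\mathcal O_s}\hat\eps^z$, which is uniform and independent of the signs. If $z\notin\mathcal O_s$, then $F(s,z)=U(\eps^z,W)$ has conditional mean zero given $W$. If $z\in\mathcal O_s$, then $F(s,z)=U(\eps^z,W-\hat\eps^z)$ has conditional mean $\bar U(W)$. Therefore
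\[
\E_\xi[\Delta(s)\mid W]=\Big(\frac{|\mathcal O_s|}{2n}-1\Big)\bar U(W).
\]
Since $|\mathcal O_s|\le n$, Jensen's inequality and \eqref{eq:mean} complete the proof.
\end{proof}

\begin{proof}[\textnormal{\bfseries Proof of Theorem~\ref{thm:nec}}]
Proposition~\ref{prop:transfer}, with $r=1$, $\pi=1/2$ and $n$ large, gives \eqref{eq:dec}.

For type~2, fix $x_1,\dots,x_m\in X$, and let $\mathrm P$ be uniform on $[D]$. Let the seed consist of independent vectors $\xi_z$, $z\in[D]$, each distributed as $\sqrt m\,\eps x_I$ with $I$ uniform on $[m]$. The statistic $F(s,z)=\xi_z$ has $\gamma=0$ and $M^2=\sum_k\|x_k\|^2$. As $D\to\infty$, the observations are distinct with probability tending to one, and the population mean tends to zero in $L_2$. So \eqref{eq:Lambda} gives $\|n^{-1/2}\sum_{i\le n}\xi_i\|_2\le\Lambda M$.

The central limit theorem in the span of the $x_k$ now gives $\|\sum_kg_kx_k\|_2\le\Lambda M$ for independent standard Gaussians $g_k$. Gaussian sums dominate Rademacher sums up to a constant, so $X$ has type~2. Combining this with \eqref{eq:dec} and (F3) gives the 2-smooth norm.
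\end{proof}

In both examples below, $m\le N^2$. For large $n$, Proposition~\ref{prop:transfer} then applies whenever
\begin{equation}\label{eq:rounds}
N\le c\log n/\log\log n,
\end{equation}
where $c>0$ is universal.

\subsection{The exponent of the logarithm in spaces of type 2}
Let $\mathrm{BV}$ be the space of sequences with norm $|x_1|+\sum_j|x_{j+1}-x_j|$. For $2<q<\infty$, the real interpolation space $V_q=(\mathrm{BV},\ell_\infty)_{1-1/q,\,q}$ has type~2 \citep{px1987}. By the basic properties of real interpolation,
\begin{equation}\label{eq:Vq}
\|x\|_\infty\lesssim_q\|x\|_{V_q}\lesssim_q\|x\|_{\mathrm{BV}}^{1/q}\|x\|_\infty^{1-1/q}.
\end{equation}
Decoupling constants in this scale of spaces were studied by \citet{geiss1999}. What we need is a large constant within few rounds.

\begin{proof}[\textnormal{\bfseries Proof of Theorem~\ref{thm:lower}(a)}]
Choose $q>2$ and $\vartheta\in(0,1)$ with $1-\vartheta-1/q>\alpha$. We use complex scalars and regard the resulting space as a real one.

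\paragraph{The space.}
Let $Y_N$ be the subspace of $V_q$ supported on $[2^N]$. Let $H_N$ be the same vector space with the Hilbert norm
\[
\|x\|_{H_N}=\min\Big\{\Big(\sum_I|c_I|^2\Big)^{1/2}:x=\sum_Ic_I\one_I\Big\},
\]
where $I$ ranges over the dyadic subintervals of $[2^N]$. Each point lies in $N+1$ such intervals, so $\|x\|_\infty\le\sqrt{N+1}\,\|x\|_{H_N}$.

Let $E_N=[Y_N,H_N]_\vartheta$ be the complex interpolation space, and let $X$ be the $\ell_2$-sum of the $E_N$. Then $X$ is an interpolation space between a space of type~2 and a Hilbert space. It therefore has type~2, and it is uniformly convex and uniformly smooth \citep{pisier1979}. Interpolation also gives
\begin{equation}\label{eq:EN}
N^{-\vartheta/2}\|x\|_\infty\lesssim_q\|x\|_{E_N}\le\|x\|_{V_q}^{1-\vartheta}\|x\|_{H_N}^\vartheta .
\end{equation}

\paragraph{The martingale.}
Take $N\ge2$, $r=N$ and $\pi=1/N$. Say that round $k$ is \emph{won} if $\beta_{k,l}=0$ for every $l$. This has probability $(1-1/N)^N\ge1/4$. Start from $I_0=[2^N]$, and let $J_k$ be the left half of $I_{k-1}$. If round $k$ is won, set $I_k=J_k$. Otherwise, let $I_k$ be the right half of $I_{k-1}$. Put $v_{k,l}=\one_{J_k}$.

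The unique point of $I_N$ belongs to $J_k$ exactly when round $k$ is won, and then $\sum_l(\pi-\beta_{k,l})=1$. At this point, $\sum_ad_a$ equals the number of rounds won. By \eqref{eq:EN},
\[
\Big\|\sum_ad_a\Big\|_{L_2(E_N)}\gtrsim_qN^{1-\vartheta/2}.
\]

\paragraph{The randomized martingale.}
We have
\[
\tilde f:=\sum_a\eps_ad_a=\sum_kb_k\one_{J_k},\qquad b_k=\sum_l\eps_{k,l}(\pi-\beta_{k,l}).
\]
Here $\E b_k^2\le1$ and $\E e^{\pm b_k}\le(1+C/N)^N\le e^C$. It follows that
\[
\|\tilde f\|_{L_2(\mathrm{BV})}\le2N,\qquad\|\tilde f\|_{L_2(H_N)}\le\sqrt N,\qquad\big\|\max_k|b_k|\big\|_2\lesssim\log N .
\]
To bound the supremum norm, fix a point $j$. Let $k_0$ be the first round with $j\notin I_{k_0}$, or $N+1$ if there is none. For $k<k_0$, the point belongs to $J_k$ exactly when round $k$ is won. For $k>k_0$, it does not belong to $J_k$. Hence
\[
\|\tilde f\|_\infty\le\max_{K\le N}\Big|\sum_{k\le K}b_k\one_{\{k\text{ won}\}}\Big|+\max_k|b_k| .
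\]
Given $(\beta_a)$, the variables $b_k\one_{\{k\text{ won}\}}$ are independent and centered, with variance at most $N\pi^2=1/N$. By Doob's inequality, the first maximum has $L_2$ norm at most~2.

Combining these bounds with \eqref{eq:Vq}, \eqref{eq:EN} and H\"older's inequality gives $\|\tilde f\|_{L_2(E_N)}\lesssim_qN^{1/q+\vartheta/2}\log N$. Thus
\[
\varkappa\gtrsim_q\frac{N^{1-\vartheta-1/q}}{\log N}.
\]
Take the largest $N$ allowed by \eqref{eq:rounds} and apply Proposition~\ref{prop:transfer}.
\end{proof}

\subsection{Nested mixed norms}\label{sec:nested}
Superreflexive lattices that fail martingale inequalities go back to \citet{bourgain1983} and \citet{garling1990}. \citet{qiu2012} showed that iterated mixed norms have unbounded UMD constants. We give a direct calculation for \eqref{eq:dec}, since we need to control the length of the martingale.

\begin{proof}[\textnormal{\bfseries Proof of Theorem~\ref{thm:lower}(b)}]
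By Minkowski's inequality, each $X_j$ and their $\ell_2$-sum satisfy
\begin{equation}\label{eq:convex}
\Big\|\Big(\sum_k|x_k|^2\Big)^{1/2}\Big\|\le\Big(\sum_k\|x_k\|^2\Big)^{1/2},\qquad\Big(\sum_k\|x_k\|^4\Big)^{1/4}\le\Big\|\Big(\sum_k|x_k|^4\Big)^{1/4}\Big\| .
\end{equation}
A lattice with these two properties is 2-smooth \citep[Theorem~1.f.1]{lt1979}.

We define a nonnegative random vector $c_j$ and a dyadic martingale sum $f_j$ in $X_j$, using $2^j-1$ signs. Start with $c_0=1$ and $f_0=0$. Take independent copies $(c,f)$ and $(c',f')$ of $(c_j,f_j)$, and a further sign $\sigma$. Reveal the signs of the first copy, then $\sigma$, and then the signs of the second copy. Set
\begin{align*}
c_{j+1}&=\big((c,\ \one_{\{\sigma=1\}}c'),\ (c,\ \one_{\{\sigma=-1\}}c')\big),\\
f_{j+1}&=\big((f+\sigma c,\ \one_{\{\sigma=1\}}f'),\ (f-\sigma c,\ \one_{\{\sigma=-1\}}f')\big).
\end{align*}
By induction, $\|c_j\|=5^{j/4}$, and the differences $d_k$ of $f_j$ satisfy $\sum_k|d_k|^2\le jc_j^2$ in every coordinate. The second inequality in \eqref{eq:convex} and Khintchine's inequality give
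\[
\Big\|\sum_k\eps_kd_k\Big\|_2\le3^{1/4}\sqrt j\;5^{j/4}.
\]

We claim that, for every outcome, $\|c_j+sf_j\|=5^{j/4}(1+\mu_js+o(s))$ as $s\to0$, where $\mu_j=j/5$. Suppose this holds for $j$. Then, up to $o(s)$,
\begin{align*}
5^{-j}\|c_{j+1}+sf_{j+1}\|^4&=\big[(1+(\mu_j+1)s)^2+(1+\mu_js)^2\big]^2+(1+(\mu_j-1)s)^4\\
&=5+(20\mu_j+4)s .
\end{align*}
Taking fourth roots gives $\mu_{j+1}=\mu_j+1/5$, which proves the claim.

By the triangle inequality, $\|f_j\|\ge(j/5)5^{j/4}$. Hence $\varkappa\ge\sqrt j/7$. Proposition~\ref{prop:transfer} gives $\Lambda_n(X_j)\ge(\sqrt j/7-1)/10$ whenever $N=2^j-1$ satisfies \eqref{eq:rounds}. This allows $j$ of order $\log\log n$.
\end{proof}

\section{Applications to statistical learning}\label{sec:app}
Suppose that $F$ has envelope $M$, and that replacing observation $j$ changes $F$ by at most $\gamma_j$. Put
\[
\gamma_{\mathrm{rms}}^2=\frac1n\sum_j\gamma_j^2,\qquad V(S)=\E_Z\|F(S,Z)-\E_ZF(S,Z)\|^2 .
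\]
The following extends \citet[Section~6.1]{nn2026b} beyond Hilbert space.

\begin{corollary}\label{cor:gen}
If $X$ has type~2, then with probability at least $1-\delta$,
\[
\|\Delta(S)\|\lesssim K_n(X)\,\gamma_{\mathrm{rms}}\log(1/\delta)+T_2\sqrt{\frac{V(S)\log(1/\delta)}n}+\frac{M\log(1/\delta)}n .
\]
The same bound holds for randomized statistics, with all norms taken in $L_2(\mathrm Q;X)$. If $X$ is also a UMD function space, the constants do not depend on $n$.
\end{corollary}

\paragraph{Gradient generalization.}
Take $F(s,z)(\xi)=\nabla\ell(A(s,\xi),z)$ for a loss $\ell$ and an algorithm $A$. Corollary~\ref{cor:gen} then bounds the difference between the population and empirical gradients, in root mean square over the seed. For a group norm with dual $\ell_q(\ell_2)$ and $2\le q<\infty$, the constants depend only on $q$.

\paragraph{The lower bounds occur for gradients.}
Consider a two-layer model with features $f:\mathcal Z\to X$, readout $w\in X^*$, and loss $\ell((w,f),z)=\langle f(z),w\rangle$. Let the algorithm return $w=0$ and $f=F(S,\cdot)(\xi)$, with $F$ from Proposition~\ref{prop:transfer}. At this point the gradient in $f$ vanishes, and the gradient in $w$ is $F(S,z)(\xi)$. Theorem~\ref{thm:lower} therefore applies to gradient-stable algorithms.

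\appendix
\section{Proofs for Section~\ref{sec:app}}\label{app}
We prove Corollary~\ref{cor:gen} and the bound $\Lambda_n(X)\lesssim K_n(X)$. By Fubini's theorem, $L_2(\mathrm Q;X)$ has the same constants $T_2$ and $\rho_n$ as $X$. It therefore suffices to treat deterministic statistics. The reduction below is that of \citet{bkz2020}, and the treatment of the variance follows \citet{nn2026b}.

Let $S^{(i)}$ be $S$ with $Z_i$ replaced by an independent copy $Z_i'$, and put $\bar F(z)=\E_SF(S,z)$. Define
\[
k_i=\E_Z\bar F(Z)-\bar F(Z_i),\qquad h_i=\E_{Z_i'}\big[\E_ZF(S^{(i)},Z)-F(S^{(i)},Z_i)\big]-k_i .
\]
Stability gives
\[
\Big\|\Delta(S)-\frac1n\sum_i(h_i+k_i)\Big\|\le2\gamma_{\mathrm{rms}}.
\]
The $h_i$ satisfy \eqref{eq:center} with $\gamma_{ij}=2\gamma_j$, so $\|\Omega\|_F\le2n\gamma_{\mathrm{rms}}$. The $k_i$ are independent, centered and bounded by $2M$. With $\sigma^2=\E\|k_1\|^2$, symmetrization and type~2 give $\E\|\sum_ik_i\|\le2T_2\sigma\sqrt n$. Together with the moment bound of Theorem~\ref{thm:upper} at $p=2$, this proves $\Lambda_n(X)\lesssim K_n(X)$.

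Let $\ell_\delta=\log(1/\delta)$. We apply Markov's inequality to the moments of the dependent sum. For the independent sum, we use Bernstein's inequality for the deviation of its norm from the mean \citep{pinelis1994}. With probability at least $1-2\delta/3$,
\[
\Big\|\sum_ih_i\Big\|\lesssim nK_n(X)\gamma_{\mathrm{rms}}\ell_\delta,\qquad
\Big\|\sum_ik_i\Big\|\lesssim T_2\sigma\sqrt{n\ell_\delta}+M\ell_\delta .
\]
By convexity, $\sigma\le\E\sqrt{V(S)}$. Replacing $Z_j$ changes $\sqrt{V(S)}$ by at most $2\gamma_j$. The bounded differences inequality therefore gives $\sigma\le\sqrt{V(S)}+C\gamma_{\mathrm{rms}}\sqrt{n\ell_\delta}$ with probability at least $1-\delta/3$. Since $1\le T_2\le K_n(X)$, combining these estimates proves Corollary~\ref{cor:gen}. \qed

\end{document}
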